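\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amssymb, amsmath, cite}

\begin{document}

\title{\bf On Anonymous Networks whose Passive Agents Leave without Notice: The Churn Threshold for Exact Deterministic Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study active--passive networks in which passive agents keep arriving with blank memory and leaving without notice, while the population stays bounded. Agents are anonymous, deterministic, and synchronous, may send long messages, and learn their out-degrees after broadcasting. The graph may change arbitrarily but is strongly connected in every round. We show that the exact average of constant inputs can be computed on all such networks if and only if the arrival rate $\lambda$ is at most $1/2$ per round. If at most $p$ agents arrive together, the condition becomes $\lambda<p/(2p-1)$. One protocol, which needs no knowledge of the network, is exact in finite time throughout these ranges. With a long enough finite memory horizon, it also tracks time-varying inputs from arbitrary initial states. The threshold $1/2$ does not improve on undirected graphs of any fixed connectivity. On undirected graphs with inputs in $[0,1]$, the least worst-case steady-state error is asymptotic to $(2\lambda-1)/4$ as $\lambda$ decreases to $1/2$.
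\end{abstract}

\subsection{Preliminaries}

In an active--passive network, only some agents sense exogenous inputs, and all agents seek the average of these inputs. The framework was introduced in \cite{yuc} for constant inputs and a fixed undirected graph; see \cite{chung} for time-varying inputs and roles. In an \textit{open} network, agents keep arriving and leaving. If every agent holds an input, this churn moves the average, and existing results bound the resulting error \cite{galland,fran} or rely on departing agents to hand over their data \cite{hadji,hu}. In \cite{dutta}, a server is used to track the mean over a persistent subset of agents. The active--passive framework permits a sharper question, because replacing a passive agent does not move the average. How fast can passive agents be replaced, forever and without notice, before exact averaging becomes impossible?

The closest earlier results concern closed networks of $n$ anonymous agents. There, the history trees of Di Luna and Viglietta give the exact average in $2n-2$ rounds \cite{dv1,dv2}, also on directed graphs \cite{vig}. For known $n$, a self-stabilizing version recovers $2n-2$ rounds after the last fault \cite{dv3}. This guarantee covers replacements only if they leave quiet intervals of length proportional to $n$. We show that no such intervals are needed, and we determine the tolerable rate exactly.

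All graphs are finite and have no loops or parallel edges. We write $j\to i$ if there is an edge from $j$ to $i$, and we then call $j$ an \textit{in-neighbor} of $i$. A graph is \textit{strongly connected} if every node can reach every other node, and it is \textit{undirected} if $j\to i$ implies $i\to j$. An undirected graph with more than $\kappa$ nodes is \textit{$\kappa$-connected} if it stays connected whenever fewer than $\kappa$ nodes are deleted. The multiplicity of $z$ in a multiset $Z$ is $Z(z)$. We use the following standard fact, in which a $1\times1$ matrix counts as irreducible.

\textbf{Lemma 1.} Let $Q$ be nonnegative and irreducible, and let $D$ be diagonal. If $Qw=Dw$ has a solution $w$ with positive entries, then every solution is a multiple of $w$.

\textit{Proof.} Given a solution $w'$, let $\bar w=w'-(\min_a w'_a/w_a)w$. This solution is nonnegative and has a zero entry. If $\bar w_a=0$ and $Q_{ab}>0$, then row $a$ gives $\bar w_b=0$. Irreducibility yields $\bar w=0$. \hfill $\square$

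\subsection{Problem Formulation}

Time runs in rounds $t=1,2,\ldots$, and each agent is present during an interval of rounds. The agents present in round $t$ form a set $\mathcal V(t)$ and communicate over a strongly connected graph $\mathcal G(t)$. Agent $i$ is subject to $k_i(t)\ge0$ exogenous inputs, whose sum is $s_i(t)$. As in \cite{yuc}, it is \textit{active} if $k_i(t)\ge1$ and \textit{passive} otherwise. We assume that every round has an active agent, and the quantity sought is
\begin{equation}
\epsilon(t)\triangleq\frac{\sum_{i\in\mathcal V(t)}s_i(t)}{\sum_{i\in\mathcal V(t)}k_i(t)}. \label{avg}
\end{equation}

In round $t$, agent $i$ broadcasts a message determined by its state. It then receives the multiset of the messages of its in-neighbors, learns its out-degree $d_i(t)$, reads its inputs, updates its state, and outputs an estimate $x_i(t)$. On an undirected graph, $d_i(t)$ is simply the number of messages received. Between rounds, some agents leave without sending anything, and newcomers arrive in a fixed blank state. A reboot counts as one departure and one arrival. A \textit{protocol} is a deterministic rule shared by all agents, which have no identifiers. An \textit{execution} is a choice of the sets, graphs, and inputs. Unless stated otherwise, the agents of round $1$ also start blank.

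\textbf{Definition 1.} An execution is \textit{steady} if its active agents are the same in all rounds and their inputs are constant. In this case we write $\epsilon$ for $\epsilon(t)$.

\textbf{Definition 2.} For $t\ge2$, let $a(t)$ be the number of newcomers in round $t$. An execution has \textit{churn rate} $\lambda$ if there are finite $n$ and $b$ such that $|\mathcal V(t)|\le n$ for all $t$ and
\begin{equation}
\sum_{t\in I}a(t)\le\lambda|I|+b \label{rate}
\end{equation}
for every interval $I$ of rounds after the first. It has \textit{batch size} $p$ if $a(t)\le p$ for all $t\ge2$.

Since the population is bounded, arrivals and departures have the same long-run rate.

\textbf{Definition 3.} Exact averaging is \textit{achievable} on a class of executions if, under some protocol, the estimate of every active agent converges to $\epsilon$ in every steady execution of the class.

Note that the difficulty comes from the non-isolated inputs of \cite{yuc}, that is, from inputs applied to several agents. Such an input enters (\ref{avg}) with a multiplicity, which cannot be found by flooding the input values.

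We propose a protocol in which past rounds vote on the average. A \textit{record} is either the blank symbol $\bot$ or a tuple
\[
y=(\pi(y),Z_y,d_y,k_y,s_y),
\]
where $\pi(y)$ is a record, $Z_y$ is a finite multiset of records, and the other entries are numbers. We call $\pi(y)$ and the members of $Z_y$ the \textit{parts} of $y$. The \textit{depth} of $\bot$ is zero, and the depth of $y$ is one more than the largest depth of its parts. The truncation $[y]_W$ is defined by $[y]_0=[\bot]_W=\bot$ and, in the remaining cases, by replacing each part $z$ of $y$ with $[z]_{W-1}$. We set $[y]_\infty=y$.

Fix a horizon $W\in\{1,2,\ldots\}\cup\{\infty\}$. The state of agent $i$ is a record $z_i(t)$, which is $\bot$ on arrival. The agent broadcasts $z_i(t)$ and computes
\begin{align}
y_i(t)&=\bigl(z_i(t),Z_i(t),d_i(t),k_i(t),s_i(t)\bigr), \label{up1}\\
z_i(t+1)&=[y_i(t)]_W, \label{up2}
\end{align}
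where $Z_i(t)$ is the multiset of received records. We call $y_i(t)$ its \textit{report}.

To form its estimate in round $T$, the agent unpacks its new state into levels. Let $Y_0=\{[y_i(T)]_W\}$. As long as $Y_r$ is nonempty, let $X_r$ be the set of all parts of members of $Y_r$, and let $Y_{r+1}=X_r\setminus\{\bot\}$. Level $r$ \textit{votes} if $\pi:Y_r\to X_r$ is a bijection and the solution space of
\begin{equation}
d_y\,w_y=\sum_{y'\in Y_r}Z_{y'}(\pi(y))\,w_{y'},\qquad y\in Y_r, \label{bal}
\end{equation}
is spanned by a positive vector $w$ with $\sum_y k_yw_y>0$. Its vote is
\begin{equation}
\sum_{y\in Y_r}s_yw_y\Big/\sum_{y\in Y_r}k_yw_y. \label{vote}
\end{equation}
All other levels abstain. The estimate $x_i(T)$ is the lower median of the votes, or zero if there are none.

Records are a form of the views of \cite{yk} and the history trees of \cite{dv1}. The balance equations (\ref{bal}) are taken from \cite{dv2} and \cite[Sec.~3.3]{vig}, and truncation is the chop operation of \cite{dv3}. The new difficulty is that a departing agent can take with it the only evidence that a level is misleading. Wrong levels are therefore permanent and keep occurring. The next section shows that they are outvoted.

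\subsection{Convergence Analysis}

Define the \textit{load} of an interval of rounds $I=[t_0,T]$ by
\begin{equation}
\Lambda(I)\triangleq2|\mathcal V(t_0)|-1+\sum_{t_0<t\le T}\max\{2a(t)-1,0\}. \label{load}
\end{equation}
A newcomer that has met only other newcomers may know nothing about the inputs, so we need one more notion. Agent $i$ is \textit{informed on $I$} if there are agents $j_t\in\mathcal V(t)$, $t\in I$, with $j_T=i$, such that for each $t>t_0$ either $j_{t-1}=j_t$ or $j_{t-1}\to j_t$ in $\mathcal G(t)$. In particular, every agent present throughout $I$ is informed on $I$.

First let $W=\infty$ and $I=[1,T]$, and allow arbitrary initial records. Fix an agent $i$ informed on $I$, and write $X(t)=X_{T-t}$ and $Y(t)=Y_{T-t}$ for its levels. For $t>1$, a nonblank record $z_j(t)$ equals $y_j(t-1)$. Hence, by backward induction on $t$, each member of $Y(t)$ is the report of some agent in round $t$, and each member of $X(t)$ is the record of some agent in round $t$.

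We call an agent $j\in\mathcal V(t)$ \textit{heard} in round $t$ if $z_j(t)\in X(t)$, \textit{confirmed} if $y_j(t)\in Y(t)$, and \textit{lost} if it is heard but not confirmed. The definitions give three facts.

\begin{enumerate}
\item[(i)] A confirmed agent and all its in-neighbors are heard in the same round.
\item[(ii)] An agent present in rounds $t$ and $t+1\le T$ is confirmed in round $t$ if and only if it is heard in round $t+1$.
\item[(iii)] Every round $t$ has a confirmed agent, namely $j_t$.
\end{enumerate}

By (i) and (ii), the rounds in which an agent is heard form an initial segment of its stay, and it can be lost only in the last of them. Thus, no agent is lost twice. Agent $i$ is heard but never lost, since it is confirmed in round $T$.

Let $f(t)$ be the number of agents lost in round $t$, and let
\begin{align*}
\ell(t)&\triangleq|X(t)|-|\pi(Y(t))|,\\
v(t)&\triangleq|Y(t)|-|\pi(Y(t))|.
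\end{align*}
The level of round $t$ abstains unless $\ell(t)=v(t)=0$. Each member of $X(t)\setminus\pi(Y(t))$ is the record of a lost agent, so $f(t)\ge\ell(t)$.

Suppose that $f(t)=v(t)=0$. By (i) and (iii), the confirmed agents form a nonempty set that contains all in-neighbors of its members. By strong connectivity, all agents are confirmed. Moreover, $\pi:Y(t)\to X(t)$ is a bijection, so the agents with record $\pi(y)$ are exactly those with report $y$. Let $w_y$ be their number. Counting the edges that leave these agents, first at their tails and then at their heads, gives (\ref{bal}). The matrix with entries $Z_{y'}(\pi(y))$ is irreducible because $\mathcal G(t)$ is strongly connected. By Lemma 1, the level votes, and its vote (\ref{vote}) equals $\epsilon(t)$.

Next, let $\sigma(t)$ be $1$ if the level of round $t$ votes for $\epsilon(t)$, $0$ if it abstains, and $-1$ otherwise. Then
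\begin{equation}
\sigma(t)\ge1-2f(t)+\ell(t)-v(t). \label{score}
\end{equation}
Indeed, if $\ell(t)\ge1$ or $v(t)\ge1$, then $\sigma(t)=0$, and the right side is nonpositive since $f(t)\ge\ell(t)$. If $\ell(t)=v(t)=0$ and $f(t)\ge1$, the right side is at most $-1$. In the remaining case, we have just shown that $\sigma(t)=1$.

To sum (\ref{score}), set $a(1)=|\mathcal V(1)|$ and $\beta(1)=1$. For $t>1$, let $\beta(t)=1$ if $\bot\in X(t)$ and $\beta(t)=0$ otherwise. Note that $\beta(t)=1$ implies $a(t)\ge1$. We have $\ell(t)-v(t)=|X(t)|-|Y(t)|$, and $|X(t)|=|Y(t-1)|+\beta(t)$ for $t>1$. Since $|X(1)|\ge1$ and $|Y(T)|=1$, it follows that
\begin{equation}
\sum_{t=1}^T\bigl(\ell(t)-v(t)\bigr)\ge\sum_{t=1}^T\beta(t)-1. \label{tel}
\end{equation}
An agent that is ever heard is heard in its first round $t$, which forces $\beta(t)=1$. Each such agent other than $i$ is lost at most once, so
\begin{equation}
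\sum_{t=1}^Tf(t)\le\sum_{t=1}^T\beta(t)a(t)-1. \label{lost}
\end{equation}
Using (\ref{tel}) and (\ref{lost}) in (\ref{score}) yields
\begin{align}
\sum_{t=1}^T\sigma(t)&\ge T+1-\sum_{t=1}^T\beta(t)\bigl(2a(t)-1\bigr)\nonumber\\
&\ge T+1-\Lambda(I). \label{margin}
\end{align}
This margin gives our first result, in which the inputs, roles, graphs, and membership may all vary with time.

\textbf{Theorem 1.} Consider the protocol (\ref{up1})--(\ref{vote}) on strongly connected graphs, with blank newcomers. Let agent $i$ be informed on $I=[t_0,T]$, and assume one of the following:

\begin{enumerate}
\item[(a)] $W=\infty$, $t_0=1$, the initial records have depth at most $g$, and $\Lambda(I)+g\le T$;
\item[(b)] $W=|I|$, the initial records are arbitrary, and $\Lambda(I)\le W$.
\end{enumerate}

Then
\begin{equation}
\min_{t\in I}\epsilon(t)\le x_i(T)\le\max_{t\in I}\epsilon(t). \label{hull}
\end{equation}
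In particular, the estimate is exact if $\epsilon(t)$ is constant on $I$.

\textit{Proof.} In case (a), the initial records add at most $g$ levels to those of rounds $1,\ldots,T$, whereas the margin in (\ref{margin}) is at least $g+1$. Hence, more than half of all votes are values $\epsilon(t)$ with $t\in I$, and the median satisfies (\ref{hull}).

In case (b), restart the same execution in round $t_0$ with blank records and an infinite horizon. By induction on $t\in I$, the report of agent $j$ in round $t$ of this restarted run is $[y_j(t)]_{t-t_0+1}$. For $j=i$ and $t=T$, this is the record from which $x_i(T)$ is computed. Case (a) with $g=0$ now applies. \hfill $\square$

For an integer $p\ge1$, let
\[
\lambda_p\triangleq\frac{p}{2p-1},
\]
so that $\lambda_1=1$, $\lambda_2=2/3$, $\lambda_3=3/5$, and $\lambda_p\downarrow1/2$. Since $2a-1\le a/\lambda_p$ for $1\le a\le p$, an execution with churn rate $\lambda$ and batch size $p$ satisfies $\Lambda(I)\le2(n+b)+(\lambda/\lambda_p)|I|$. Theorem 1 therefore gives the following.

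\textbf{Corollary 1.} Let an execution have batch size $p$ and churn rate $\lambda<\lambda_p$, and let
\[
W_0\triangleq\frac{2(n+b)}{1-\lambda/\lambda_p}.
\]
If $\epsilon(t)\equiv\epsilon$, $W=\infty$, and all agents start blank, then $x_i(T)=\epsilon$ for every $T\ge W_0$ and every agent informed on $[1,T]$. If $|\epsilon(t+1)-\epsilon(t)|\le\nu$ for all $t$ and $W_0\le W<\infty$, then, for arbitrary initial records,
\[
|x_i(T)-\epsilon(T)|\le\nu(W-1)
\]
for every $T\ge W$ and every agent informed on the last $W$ rounds.

Note that no protocol can guarantee a tracking error below $\nu(n-1)$, even on a fixed path with one active agent at an end, because the other end receives the input $n-1$ rounds late. Hence, for fixed $\lambda<1/2$ and $b=O(n)$, the horizon $W=\lceil W_0\rceil$ gives the optimal order of error. For a closed network with blank initial records, Theorem 1 requires $2n-1$ rounds. This is the bound of \cite{dv2,vig} plus the round in which our agents first read their inputs.

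In a steady execution with $\lambda<1$, a newcomer that stays becomes informed within $\lceil(n+b)/(1-\lambda)\rceil$ further rounds. Indeed, the number of uninformed agents rises only through arrivals, and communication lowers it in every round in which it is positive. Finally, for finite $W$ and $T\ge W$, each level has at most $n$ distinct records. A state can thus be stored with $O(Wn^2)$ numbers, and an estimate requires at most $W$ linear systems of order at most $n$.

\subsection{Threshold Analysis}

We now build two steady executions $E$ and $E'$ that have different averages and that the active agents can never tell apart. Indistinguishability arguments for anonymous networks go back to \cite{angluin}. Here, the two executions take turns removing the one agent that has seen the difference.

Fix integers $p\ge\kappa\ge1$ and $R\ge\kappa$. Let $M$ be a positive multiple of $3\kappa\,p!$, and let $M'=M(p-1)/p$. The active agents form a set $\mathcal S_0$ subject to the input $0$ and a set $\mathcal S_1$ subject to the input $1$. We take $|\mathcal S_1|=R$ in both executions, $|\mathcal S_0|=M$ in $E$, and $|\mathcal S_0|=M'$ in $E'$. The averages are
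\begin{equation}
\epsilon=\frac{R}{R+M},\qquad\epsilon'=\frac{R}{R+M'}. \label{two}
\end{equation}

All edges are undirected. In every round, the agents of $\mathcal S_0$ lie on a ring, and each is joined to the $\kappa$ nearest ones on either side. Time is divided into periods of $2(p-\kappa)+1$ rounds, and $p$ passive agents arrive at the start of each period. For $q=p,p-1,\ldots,\kappa+1$ in turn, the period contains the following two rounds.

\textit{Round $A_q$.} Both executions have $q$ passive agents, and each of them is joined to all of $\mathcal S_1$. In $E$, they are joined to disjoint subsets of $\mathcal S_0$ of size $M/q$. In $E'$, only $q-1$ of them are joined to such subsets. The remaining one is joined to the other $M/q-M/p\ge0$ agents of $\mathcal S_0$, and it leaves after the round.

\textit{Round $B_q$.} Now $E$ has $q$ passive agents and $E'$ has $q-1$. In both executions, $q-1$ passive agents are joined to all of $\mathcal S_1$ and to disjoint subsets of $\mathcal S_0$ of size $M'/(q-1)$. The remaining passive agent of $E$ is joined only to the other $M/p$ agents of $\mathcal S_0$, and it leaves after the round.

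The period ends with \textit{round $C$}, in which the $\kappa$ remaining passive agents of each execution are joined to all active agents and then leave.

\textbf{Lemma 2.} Both executions have $\kappa$-connected graphs, batch size $p$, and churn rate $p/(2(p-\kappa)+1)$. Under any protocol, even one that knows the round number and the parameters of the construction, all agents of $\mathcal S_1$ have the same estimate in $E$ and $E'$ in every round.

\textit{Proof.} Definition 2 holds with $n=M+R+p$ and $b=p$. If $p=1$, every graph of $E'$ is a star. In all other cases, delete fewer than $\kappa$ agents. The survivors in $\mathcal S_0$ are connected, since consecutive survivors on the ring are adjacent. At least $\kappa$ passive agents are joined both to all of $\mathcal S_1$ and to at least $\kappa$ agents of $\mathcal S_0$. One of them survives and connects all surviving active agents. Every passive agent has at least $\kappa$ active neighbors, so the remaining graph is connected.

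We claim that, at the start of each round and across both executions, the agents of $\mathcal S_0$ share one state, those of $\mathcal S_1$ share one state, and the passive agents share one state. This holds in round $1$. Given the claim for one round, each of the three kinds of agent sends one common message, and the messages received are as follows.

An agent of $\mathcal S_0$ receives $2\kappa$ messages from $\mathcal S_0$. It also receives one passive message in rounds $A_q$ and $B_q$, and $\kappa$ in round $C$. An agent of $\mathcal S_1$ receives $q$, $q-1$, or $\kappa$ passive messages in rounds $A_q$, $B_q$, or $C$, respectively. A passive agent that stays receives $R$ messages from $\mathcal S_1$, and it receives $M/q$ or $M'/(q-1)$ messages from $\mathcal S_0$ in rounds $A_q$ or $B_q$, respectively. None of these numbers depends on the agent or on the execution. Newcomers arrive blank, and only when no other passive agent is present. The claim and the equality of the estimates follow by induction. \hfill $\square$

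Corollary 1 and Lemma 2 together give the main result.

\textbf{Theorem 2.} For deterministic anonymous protocols, the following hold both on strongly connected directed graphs and on connected undirected graphs.

\begin{enumerate}
\item[(a)] Exact averaging is achievable on the executions with churn rate $\lambda$ and batch size $p$ if and only if $\lambda<p/(2p-1)$.
\item[(b)] Exact averaging is achievable on all executions with churn rate $\lambda$ if and only if $\lambda\le1/2$.
\end{enumerate}

Statement (b) also holds on $\kappa$-connected undirected graphs, for every fixed $\kappa$. In all achievable cases, the protocol (\ref{up1})--(\ref{vote}) with $W=\infty$ is exact after finitely many rounds.

\textit{Proof.} Sufficiency in (a) is Corollary 1. For (b), an execution with population at most $n$ has batch size $n$, and $\lambda\le1/2<\lambda_n$. For necessity, the averages in (\ref{two}) differ, so the common estimate in Lemma 2 cannot converge to both. Taking $\kappa=1$ proves (a). For any fixed $\kappa$, the rate in Lemma 2 tends to $1/2$ as $p\to\infty$, which proves (b). \hfill $\square$

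Note that the obstacle is not a lack of information flow. On $\kappa$-connected graphs, flooding lowers the number of agents that lack a given input by at least $\kappa$ per round until it reaches zero. Agents with identifiers therefore tolerate every rate $\lambda<\kappa$, whereas anonymous agents stop at $1/2$.

Some protocols, such as push-sum and Metropolis iterations, let an agent use its current degree in its message. This does not move the threshold in (b).

\textbf{Proposition 1.} For every $\lambda>1/2$, exact averaging is not achievable on connected undirected graphs with churn rate $\lambda$, even if agents learn their degrees before broadcasting.

\textit{Proof.} Take $\kappa=1$ and $p\ge2$. Let $u$ groups of $p$ passive agents arrive at the start of each period. Replace each round of the period by a run of $u$ rounds, in which the groups take turns playing the part described above.

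A waiting group that has the same size in both executions is joined to all of $\mathcal S_1$. The other waiting groups have size $q$ in $E$ and $q-1$ in $E'$. Arrange them in a chain, with a perfect matching between consecutive groups. Match the first group of the chain with the playing group, omitting only the agent that is about to leave $E'$ in a round $A_q$.

Across both executions, all members of $\mathcal S_0$, of $\mathcal S_1$, and of each group now have equal degrees, with one exception per round. The exception is the leaving agent of $E'$ in rounds $A_q$ and $C$, and that of $E$ in rounds $B_q$. Its degree is too small by $M/p$ or $M/p+1$ in $A_q$, by $R+M'/(q-1)-M/p$ in $B_q$, and by $M/p$ in $C$. Each deficit lies between $1$ and $M+R$.

For the duration of each run, add a path of $M+R$ passive agents to the execution that contains the exceptions. In each round, join the exceptional agent to as many of them as its deficit. Outside the path, their messages reach only agents that leave at once. The induction of Lemma 2 therefore applies to $\mathcal S_0$, $\mathcal S_1$, and each group. Both executions have churn rate $\lambda_p(u+M+R)/u$, which is below $\lambda$ if first $p$ and then $u$ is chosen large. \hfill $\square$

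\subsection{Error Analysis above the Threshold}

In this section, executions are steady, graphs are undirected, and inputs lie in $[0,1]$. Define the least worst-case error
\[
e(\lambda)\triangleq\inf\,\sup\,\limsup_{T\to\infty}\,\max_{i\ \mathrm{active}}|x_i(T)-\epsilon|,
\]
where the infimum is over protocols and the supremum is over executions with churn rate $\lambda$. We first bound how far apart two indistinguishable executions can be. Reports are formed with $W=\infty$ from blank initial records.

\textbf{Lemma 3.} Let $E$ and $E'$ be executions of length $T$, each involving at most $N$ agents in total, where $T/2\le N<T$. Suppose that an active agent of $E$ and an active agent of $E'$ have the same report in round $T$. Then their averages satisfy
\begin{equation}
|\epsilon-\epsilon'|\le\frac{\sqrt\rho-1}{\sqrt\rho+1}, \label{gap}
\end{equation}
where $\rho=N/(T-N)$ if $N<2T/3$, and $\rho=N^2/(T-N)^2$ otherwise.

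\textit{Proof.} Call $(k_i,s_i)$ the \textit{label} of an active agent. For each label that occurs, divide its number of agents in $E'$ by its number in $E$. Let $r_-,r_+\in[0,\infty]$ be the smallest and largest of these ratios. If they coincide, then $\epsilon=\epsilon'$, so assume $r_-<r_+$.

Let $\mathcal U$ be the disjoint union of the agents of the two executions. In each round, the present agents with a given record form a \textit{class}, and those with a given report form a \textit{subclass}. Both may contain agents of both executions. Extend the classes to a partition of $\mathcal U$ by making each departed agent a singleton and grouping future agents by their round of arrival. Do the same for the subclasses. When these $2T$ partitions are listed in order of time, each refines the preceding one.

Fix $\theta\in(r_-,r_+)$. For $S\subseteq\mathcal U$, let $\mu(S)$ and $\mu'(S)$ count its agents in $E$ and $E'$, and let $h(S)=\mu'(S)-\theta\mu(S)$. Call $S$ \textit{heavy} if $h(S)>0$ and \textit{light} otherwise.

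\textit{Step 1. Every round has a class with both a heavy and a light subclass.} Suppose that some round has none, so that each class has the type of all its subclasses. Let $\eta$ and $\eta'$ count the edges between heavy and light classes in $E$ and $E'$. The members of a subclass $S$ receive the same records, so each has the same number $m(S)$ of neighbors of the opposite type. Counting from either side gives
\[
\eta'-\theta\eta=\sum_{S\ \mathrm{heavy}}h(S)m(S)=\sum_{S\ \mathrm{light}}h(S)m(S).
\]
The last sum is nonpositive, so $m(S)=0$ for every heavy $S$, and $\eta=\eta'=0$. Both graphs are connected, and the two agents in the hypothesis share a class in every round. Hence, all subclasses have the same type. However, the agents with a given label form a union of subclasses. This union is heavy for a label with ratio $r_+$ and light for a label with ratio $r_-$, a contradiction.

\textit{Step 2. Both $r_+$ and $1/r_-$ are at most $N/(T-N)$.} In each round $t$, choose a class $C_t$ as in Step 1 and a heavy subclass $S_t\subsetneq C_t$. Any two of these sets are nested or disjoint. Let $S$ be maximal among the $S_t$, and consider the rounds with $S_t\subseteq S$. At most $|S|-1$ of them have $C_t\subseteq S$, since each such round divides $S$ further. The others have $S_t\subseteq S\subsetneq C_t$. This happens at most once, because every later class that meets $S_t$ is contained in $S_t$. Thus, $S$ accounts for at most $|S|\le(1+1/\theta)\mu'(S)$ rounds. The maximal sets are disjoint, so $T\le(1+1/\theta)N$. Letting $\theta\uparrow r_+$ gives the bound on $r_+$, and exchanging the executions gives the bound on $1/r_-$.

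\textit{Step 3. If $r_-<1<r_+$, then $N\ge2T/3$.} Take $\theta=1$, so that $h$ is integer valued. Apply Step 1 twice, the second time with the executions exchanged. In each round, either one class has a subclass with $h>0$ and a subclass with $h<0$, or two different classes are divided. Let $F$ count the rounds of the first kind. The sum of $|h|$ over the blocks of a partition is at most $|\mathcal U|$ and never decreases under refinement. It grows by at least $2$ in each of these $F$ rounds, so $2F\le|\mathcal U|$. The number of blocks is also at most $|\mathcal U|$, so $F+2(T-F)\le|\mathcal U|$. Hence, $2T\le3|\mathcal U|/2\le3N$.

Steps 2 and 3 give $r_+/r_-\le\rho$. Each of $\epsilon$ and $\epsilon'$ is a weighted mean of the values $s/k\in[0,1]$ of the labels. A set of labels with total weight $\omega$ in $E$ has total weight at most $\rho\omega/(\rho\omega+1-\omega)$ in $E'$. The excess over $\omega$ is largest at $\omega=1/(1+\sqrt\rho)$, where it equals the right side of (\ref{gap}). This bounds the total variation distance between the two weightings, and hence $|\epsilon-\epsilon'|$. \hfill $\square$

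The next theorem shows that the construction of Lemma 2 is extremal near the threshold. Let
\[
\phi(\lambda)\triangleq\frac12\cdot\frac{\sqrt\lambda-\sqrt{1-\lambda}}{\sqrt\lambda+\sqrt{1-\lambda}}.
\]

\textbf{Theorem 3.} For steady executions on connected undirected graphs with inputs in $[0,1]$, we have $e(\lambda)=0$ if $\lambda\le1/2$, and $0<e(\lambda)\le\lambda-1/2$ if $1/2<\lambda<1$. Moreover,
\[
e(\lambda)\le\phi(\lambda),\qquad 1/2<\lambda<2/3,
\]
with equality at $\lambda=\lambda_p$ for every $p\ge3$. Consequently,
\[
\lim_{\lambda\downarrow1/2}\frac{e(\lambda)}{2\lambda-1}=\frac14.
\]

\textit{Proof.} The case $\lambda\le1/2$ follows from Theorem 2. For $1/2<\lambda<1$, let $N=\lambda T+\sqrt T$. In round $T$, an active agent considers all executions of length $T$ with at most $N$ agents in which some active agent has its report. It outputs the midpoint of the infimum and the supremum of their averages, or zero if there is no such execution. The true execution involves at most $n+b+\lambda T$ agents, so it is among them for large $T$. By Lemma 3, the error is then at most half of the right side of (\ref{gap}). Since $N/T\to\lambda$, this tends to $\phi(\lambda)$ if $\lambda<2/3$ and to $\lambda-1/2$ otherwise. Both upper bounds follow, because
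\begin{equation}
\phi(\lambda)=\frac{2\lambda-1}{2(\sqrt\lambda+\sqrt{1-\lambda})^2}\le\lambda-\frac12. \label{phi}
\end{equation}

For the lower bounds, Lemma 2 with $\kappa=1$ and $p\ge2$ gives $e(\lambda_p)\ge(\epsilon'-\epsilon)/2$. Let $M\to\infty$ in (\ref{two}), with $R=\lceil\sqrt{MM'}\,\rceil$. Then
\[
e(\lambda_p)\ge\frac12\cdot\frac{\sqrt p-\sqrt{p-1}}{\sqrt p+\sqrt{p-1}}=\phi(\lambda_p).
\]
Since $e$ is nondecreasing, it is positive for all $\lambda>1/2$, and $\phi(\lambda_p)\le e(\lambda)\le\phi(\lambda)$ whenever $\lambda_p\le\lambda<\lambda_{p-1}$ and $p\ge3$. The limit now follows from (\ref{phi}) and $2\lambda_p-1=1/(2p-1)$. \hfill $\square$

\subsection{Concluding Remarks}

We determined the rate at which passive agents can be replaced without notice while deterministic anonymous agents still compute the exact average. The answer comes from one count: a batch of $a$ newcomers costs the vote at most $2a-1$ rounds, and periodic batches can hide the average for exactly that long. On undirected graphs, we also found the least error exactly at a sequence of rates that approaches the threshold from above.

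The protocol uses messages of polynomial size for a finite horizon and of growing size for an infinite one. The estimator of Theorem 3 knows $\lambda$ and is not claimed to be efficient, and at the other rates above the threshold we have only bounds on the least error. It remains open which rates can be tolerated with short messages, with graphs that are connected only over time windows, or with newcomers whose memory is not blank.

\end{document}
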